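# A SHORT PROOF OF THE SECOND ORDER ZERO PROPERTY FOR THE EXTERIOR POINT METHOD OF CENTRES IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Zmood showed that, for a twice continuously differentiable convex programme with a compact constraint set and a Kuhn-Tucker point satisfying the Jacobian uniqueness conditions, the minimized augmented cost of the exterior point method of centres has a second order zero at the optimal value. This note proves that theorem, with the exact value of the second derivative, from one half-space inequality and one trial point. The trajectory of minimizers is never differentiated. Once differentiable functions suffice, and the Jacobian uniqueness conditions can be dropped if the multiplier of least norm is used. The convergence ratios of the Morrison and Staha procedures follow, as does the at least quadratic convergence of the tangent procedure for twice continuously differentiable functions.

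## 1. INTRODUCTION

The exterior point method of centres replaces a constrained minimization by a sequence of unconstrained ones, each depending on an estimate $t$ of the optimal value $\bar v$. Its cost therefore depends on how quickly $t$ can be driven to $\bar v$. This is a root finding problem for the minimum $q(t)$ of an augmented cost function.

Rules for adjusting $t$ were studied by Morrison [1], by Kowalik, Osborne and Ryan [2] (the tangent method), and by Staha and Himmelblau [3]. As reported in [5], Lootsma [4] found the Morrison and Staha rules to be linearly convergent and the tangent rule super-linearly convergent. Zmood [5, Theorem 3.3] traced these rates to a single fact, that $q$ has a second order zero at $\bar v$. His proof uses Lootsma's results on the convergence of the primal and dual trajectories. It then applies the implicit function theorem to the system defining those trajectories, and expands the Lagrangian along them to second order.

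Several ideas used below are already known. Saddle point estimates for auxiliary functions such as Morrison's are classical; see Evtushenko [6] and Evtushenko and Zhadan [7]. Deng, Lan and Lin [8, Theorem 3.3] give the corresponding multiplier bound for a maximum of residuals. Such an estimate traps $q(t)$ between two multiples of $(\bar v-t)^2$, but does not by itself determine $q''$. The use of convexity of the value function to analyse Newton's method is standard for level-set methods [9]. Our geometric argument is of the kind used for Zarantonello's lemma [10], which differentiates the projection onto a convex set at a point of that set.

In this note we observe that the saddle point estimate places every residual vector in a half-space, and that one explicit trial point reaches, to first order, the point of that half-space nearest the origin. The optimal residual must then lie near that point too, which determines $q$ and $q'$ together. The whole proof of Zmood's theorem consists of Lemma 2.1 and Theorem 3.1, and uses no result from the works above. Section 4 derives the rates of convergence.

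## 2. PROBLEM DEFINITION AND A PRELIMINARY RESULT

PROBLEM MP. Minimize $f_0(x)$ over $C=\{x\in R^n \mid f_i(x)\le 0,\ i=1,\dots,m\}$.

We assume throughout that $f_0,\dots,f_m$ are convex and continuously differentiable on $R^n$, and that $C$ is non-empty and compact. The gradient of $f_i$ is the row vector $f_{ix}$, the norm is Euclidean, and $z_+=\max(0,z)$.

DEFINITION 2.1. A pair $(\bar x,\bar u)\in C\times R^m$ is a *Kuhn-Tucker point* if

$$\bar u_i\ge0,\quad \bar u_if_i(\bar x)=0\quad(i=1,\dots,m),\qquad f_{0x}(\bar x)+\sum_{i=1}^m\bar u_if_{ix}(\bar x)=0. \tag{2.1}$$

For such a point we write

$$\bar v=f_0(\bar x),\qquad \bar\beta=\|\bar u\|^2,\qquad I=\{i\ge1\mid f_i(\bar x)=0\},$$

$$L(x)=f_0(x)+\sum_{i=1}^m\bar u_if_i(x)-\bar v .$$

The convex function $L$ and its gradient vanish at $\bar x$, so $L\ge0$ on $R^n$. In particular $\bar v$ is the optimal value.

DEFINITION 2.2. When the $f_i$ are of class $C^2$, let $H$ be the hessian of $L$ at $\bar x$. The *Jacobian uniqueness conditions* are:

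(*a*) $\bar u_i>0$ for $i\in I$;

(*b*) the gradients $f_{ix}(\bar x)$, $i\in I$, are linearly independent;

(*c*) $z^THz>0$ whenever $z\ne0$ and $f_{ix}(\bar x)z=0$ for all $i\in I$.

The residual vector, with components numbered $0,\dots,m$, and the augmented cost are

$$R_t(x)=\big((f_0(x)-t)_+,\ f_1(x)_+,\dots,f_m(x)_+\big),\qquad Q_t(x)=\|R_t(x)\|^2. \tag{2.2}$$

Let $x(t)$ be any minimizer of $Q_t$ over $R^n$, and put

$$q(t)=Q_t(x(t)),\qquad r(t)=R_t(x(t)).$$

LEMMA 2.1. For every $t$ a minimizer $x(t)$ exists, and $q$ is differentiable with

$$q'(t)=-2r_0(t). \tag{2.3}$$

*Proof.* Take $z\in C$ and a sphere of radius $\rho$ about $z$ which strictly encloses $C$. The convex function $g=\max_{i\ge1}f_i$ is at least some $\delta>0$ on the sphere, and $g(z)\le0$. Hence $g(x)\ge\delta\|x-z\|/\rho$ outside the sphere. So $Q_t(x)\to\infty$ as $\|x\|\to\infty$, and the minimum is attained.

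The function $(x,t)\mapsto Q_t(x)$ is convex and differentiable, with gradient $(0,-2r_0(t))$ at $(x(t),t)$. It lies above its tangent plane there, so

$$q(t)-2r_0(t)h\ \le\ q(t+h)\ \le\ Q_{t+h}(x(t))=q(t)-2r_0(t)h+o(h).\qquad\blacksquare$$

## 3. THE ZERO OF THE AUGMENTED COST FUNCTION

From now on $s=\bar v-t$, and order symbols refer to the limit $s\downarrow0$. Since $q$ vanishes to the right of $\bar v$, its second derivative at $\bar v$ is taken from the left, as in [5]. The following theorem contains Theorem 3.3 of [5], which also assumes (*a*), (*c*), two derivatives, and that $C$ has an interior point.

THEOREM 3.1. Under the assumptions of Section 2 on the $f_i$ and $C$, let $(\bar x,\bar u)$ be a Kuhn-Tucker point satisfying (*b*). Then $q(t)=0$ for $t\ge\bar v$, while for $t<\bar v$

$$\frac{s^2}{1+\bar\beta}\le q(t)=\frac{s^2}{1+\bar\beta}+o(s^2),\qquad q'(t)=-\frac{2s}{1+\bar\beta}+o(s). \tag{3.1}$$

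Thus $q$ has a second order zero at $\bar v$:

$$q(\bar v)=q'(\bar v)=0,\qquad q''(\bar v-)=\frac{2}{1+\bar\beta}>0. \tag{3.2}$$

If the $f_i$ are of class $C^2$, the term $o(s^2)$ in (3.1) is $O(s^3)$.

*Proof.* For $t\ge\bar v$ we have $Q_t(\bar x)=0$, so $q(t)=0$, and $q'(t)=0$ by (2.3). Now let $s>0$ and define

$$a=(a_0,\dots,a_m)=\frac{(1,\bar u_1,\dots,\bar u_m)}{1+\bar\beta},\qquad\text{so that}\quad \|a\|^2=a_0=\frac1{1+\bar\beta}.$$

*The half-space.* Since $a_i\ge0$ and $z_+\ge z$, every $x$ satisfies

$$a\cdot R_t(x)\ \ge\ a_0\,(s+L(x))\ \ge\ a_0s. \tag{3.3}$$

Expanding the square therefore gives

$$\|R_t(x)-sa\|^2\le Q_t(x)-a_0s^2. \tag{3.4}$$

*The trial point.* By (*b*) there is a $d\in R^n$ with

$$f_{ix}(\bar x)d=a_i,\qquad i\in I. \tag{3.5}$$

Then (2.1) gives $f_{0x}(\bar x)d=-\sum_{i\in I}\bar u_ia_i=a_0-1$. So at $\bar x+sd$ we have $f_0-t=sa_0+o(s)$, and $f_i=sa_i+o(s)$ for $i\in I$. The remaining constraints have $a_i=0$ and stay negative for small $s$. Hence

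$$R_t(\bar x+sd)=sa+o(s). \tag{3.6}$$

Taking $x=x(t)$ in (3.4) and comparing with the trial point, we obtain

$$0\ \le\ \|r(t)-sa\|^2\ \le\ q(t)-a_0s^2\ \le\ \|R_t(\bar x+sd)\|^2-a_0s^2=o(s^2). \tag{3.7}$$

This proves the assertions about $q$ in (3.1). It also shows that $r_0(t)=a_0s+o(s)$, which by (2.3) is the assertion about $q'$. Dividing that by $t-\bar v=-s$ gives (3.2). For $C^2$ functions the remainder in (3.6) is $O(s^2)$, so the last member of (3.7) is $O(s^3)$. $\blacksquare$

By (3.7), the multiplier estimates $r_i(t)/r_0(t)$ tend to $\bar u_i$. Their convergence, which is an ingredient of the proof in [5], is here a by-product.

Condition (*b*) served only to produce $d$, and it too can be removed.

COROLLARY 3.1. Theorem 3.1 holds without (*b*), provided $\bar u$ is the vector of least norm satisfying (2.1) at $\bar x$.

*Proof.* The vector $(\bar u_i)_{i\in I}$ minimizes $\frac12\sum_{i\in I} u_i^2$ subject to $u_i\ge0$ and $f_{0x}(\bar x)+\sum_{i\in I} u_if_{ix}(\bar x)=0$. A minimizer of a differentiable function under finitely many linear constraints always satisfies the Kuhn-Tucker conditions [11]. So there is an $e\in R^n$ with $f_{ix}(\bar x)e\le\bar u_i$ for $i\in I$, with equality whenever $\bar u_i>0$.

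For $d=a_0e$ we then have $(f_{ix}(\bar x)d)_+=a_i$ for $i\in I$, and $f_{0x}(\bar x)d=a_0-1$. Thus (3.6) holds as before, and the rest of the proof is unchanged. $\blacksquare$

## 4. CONVERGENCE BEHAVIOUR OF THE ITERATION PROCEDURES

In this section we assume the hypotheses of Theorem 3.1 or of Corollary 3.1. The Morrison, Staha and tangent procedures take $t_{k+1}=\psi(t_k)$, with the respective iteration functions

$$\psi_M(t)=t+\sqrt{q(t)},\qquad \psi_S(t)=t+\frac{q(t)}{2r_0(t)},\qquad \psi_T(t)=t+\frac{q(t)}{r_0(t)}.$$

Each stops if it reaches $\bar v$. Put $\alpha=(1+\bar\beta)^{-1/2}$, and define $G$ by

$$\sqrt{q(t)}=\alpha s+G(s),\qquad s\ge0 .$$

The components of $R_t(x)$ are non-negative and convex in $(x,t)$, so $\|R_t(x)\|$ is convex. Its minimum over $x$ is then convex in $t$, and so $G$ is convex. By Theorem 3.1, $G(0)=0$, $G\ge0$ and $G(s)=o(s)$, with $G(s)=O(s^2)$ for $C^2$ functions. For $s>0$, convexity gives

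$$G(s)\le sG'(s)\le G(2s)-G(s). \tag{4.1}$$

By (2.3), $r_0/\sqrt q=\alpha+G'(s)>0$. Hence $r_0(t)=f_0(x(t))-t>0$, all three procedures are well defined, and

$$\bar v-\psi_T(t)=\frac{sG'(s)-G(s)}{\alpha+G'(s)}\ \ge\ 0. \tag{4.2}$$

Since $r_0\le\sqrt q$, it follows that $\alpha s\le\sqrt q\le q/r_0\le s$. Every step therefore has length between $\alpha s/2$ and $s$. With exact minimization of $Q_t$, each procedure thus increases to $\bar v$ from any $t_1<\bar v$.

### 4.1 The Morrison Algorithm

From (3.1),

$$\frac{\bar v-\psi_M(t)}{\bar v-t}\ \to\ 1-\frac1{\sqrt{1+\bar\beta}}.$$

Convergence is linear with this ratio when $\bar u\neq0$. When $\bar u=0$ we have $\alpha=1$, and one step suffices.

### 4.2 The Staha Algorithm

From (3.1) and (2.3), $q/(2r_0)=s/2+o(s)$. Convergence is therefore linear with ratio $\frac12$.

### 4.3 The Tangent Method

By (4.1) and (4.2),

$$0\le\bar v-\psi_T(t)\le G(2s)/\alpha .$$

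Convergence is therefore super-linear, and it is at least quadratic when the $f_i$ are of class $C^2$. Conditions (*a*) and (*c*) are used only in the next result, which identifies the asymptotic error constant.

THEOREM 4.1. Suppose in addition that the $f_i$ are of class $C^2$ and that (*a*), (*b*), (*c*) hold. Let $\kappa$ be the infimum of $d^THd$ over the solutions $d$ of (3.5). Then

$$q(t)=a_0s^2\big(1+\kappa s+o(s)\big),\qquad \frac{\bar v-\psi_T(t)}{(\bar v-t)^2}\to\frac\kappa2. \tag{4.3}$$

*Proof.* Retaining the term $L$ in (3.3), we find

$$Q_t(x)-a_0s^2\ \ge\ \|R_t(x)-sa\|^2+2a_0sL(x). \tag{4.4}$$

Equality holds if $f_0(x)\ge t$ and $f_i(x)\ge0$ for $i\in I$. By (*a*), this is the case at $x=\bar x+sd$ for any solution $d$ of (3.5) and all small $s$. There the right hand side is $a_0s^3d^THd+o(s^3)$. Hence $q(t)\le a_0s^2(1+\kappa s+o(s))$.

For the reverse inequality write $x(t)=\bar x+sy$, where $y$ depends on $s$. Convexity and (3.7) give

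$$f_{ix}(\bar x)y\le r_i/s=a_i+o(1),\qquad i\in I,$$

$$\sum_{i\in I}\bar u_if_{ix}(\bar x)y=-f_{0x}(\bar x)y\ \ge\ 1-r_0/s=\sum_{i\in I}\bar u_ia_i+o(1).$$

By (*a*), these force $f_{ix}(\bar x)y\to a_i$ for $i\in I$. Also $L(x(t))=O(s^2)$, by (4.4) and Theorem 3.1.

Suppose that $\|y\|\to\infty$ and $y/\|y\|\to z$ along some sequence $s\downarrow0$. Then $f_{ix}(\bar x)z=0$ for $i\in I$, and by convexity

$$L(\bar x+sy/\|y\|)\le L(x(t))/\|y\|=o(s^2).$$

This gives $z^THz=0$, contrary to (*c*). So $y$ stays bounded, and its limit points solve (3.5). Consequently $2L(x(t))\ge\kappa s^2+o(s^2)$, and (4.4) completes the proof of the first formula.

It follows that $G(s)=\frac12\alpha\kappa s^2+o(s^2)$. For fixed $0<\varepsilon<1$, the derivative $G'(s)$ lies between the difference quotients of $G$ on $[(1-\varepsilon)s,s]$ and $[s,(1+\varepsilon)s]$. Letting $s\downarrow0$ and then $\varepsilon\downarrow0$ shows that $G'(s)/s\to\alpha\kappa$. Substitution in (4.2) gives the second formula. $\blacksquare$

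The order is thus exactly two when $\kappa>0$. The constant can vanish, as it does for linear programmes.

### 4.4 The Interpolation Polynomial Methods

Zmood [5, Theorem 4.2] also treats quadratic interpolation of $\sqrt q$ and of $q$. He applies a theorem of Traub [12] under additional hypotheses on third derivatives, and we do not repeat that analysis. It uses the second order zero theorem only to fix the multiplicities of the zeros, one and two respectively, and (3.1) supplies these.

One caution follows from the inequality $q(t)\ge a_0s^2$. If $q'''(\bar v-)$ exists, Taylor's formula shows that it is non-positive. The hypothesis $q'''(\bar v)>0$, made in [5] for the interpolation of $q$ itself, therefore cannot be met.

## 5. CONCLUDING REMARKS

The second order zero of $q$ depends only on convexity and on first order information at the solution. A Kuhn-Tucker multiplier confines the residuals to a half-space, and a step along a straight line from $\bar x$ shows that the nearest point of this half-space is attained to first order. The constant $1/(1+\bar\beta)$ is the squared distance from the origin to the half-space when $s=1$. Strict complementarity and the second order sufficiency condition were needed only to evaluate the next coefficient of $q$, and with it the error constant of the tangent method.
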